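\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\triangleq}
\newcommand{\F}{\mathbb{F}}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Order of Weight Distribution Needed to Determine a Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weight distribution of order $t$ counts the $t$-tuples of codewords in each orbit of the monomial group. For $t=2$ it is Yang's second-order weight distribution. We study the least order $\tau_q(n)$ that determines every $q$-ary linear code of length $n$ up to monomial equivalence. For every fixed $q$, it is proved that $\tau_q(n)=\Theta(\sqrt n)$, whereas the classical argument gives the bound $n/2$. For binary codes, $\tau_2(n)$ lies between $\sqrt n-8$ and $(1+o(1))\sqrt{2n}$. The upper bound rests on a count of mutually close equivalent codes, and the lower bound on an explicit construction. For fields that are large compared with the length, the exact value is found: $\tau_q(n)=3$ whenever $n\ge78$ and $q>(2n)^{2n}$. Over every finite field there are inequivalent codes of length $78$ with the same second-order weight distribution.
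\end{abstract}

\section{Introduction}\label{sec:Introduction}

\IEEEPARstart{E}{quivalent} linear codes have the same weight distribution, but the converse is well known to fail. More can be learned about a code by examining several codewords at once and recording how they are placed relative to one another.

All codes in this paper are linear codes over the field $\F_q$ with $q=p^r$ elements and characteristic $p$. Two codes of length $n$ are \emph{equivalent} if one is carried to the other by an element of the monomial group $M_n$, that is, by permuting the coordinates and multiplying them by nonzero scalars.

Yang \cite{Yang} observed that the Hamming weight labels the orbits of $M_n$ on vectors, and defined the second-order weight to label its orbits on pairs of vectors. He used the resulting distribution to compute second moments for code ensembles. For $q\ge3$ this weight is finer than the joint weight, since it records the ratio of the two entries at each position. The orbits of $M_n$ on $t$-tuples likewise define a weight distribution of order $t$, and these distributions form an increasingly fine sequence of invariants of a single code. This suggests a question: at which order does the sequence stop gaining information? We write $\tau_q(n)$ for the least $t\ge1$ such that any two codes of length $n$ with the same weight distribution of order $t$ are equivalent.

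A code of dimension $k$ is determined at order $k$, because some $k$-tuple of codewords is a basis. Passing to the dual code by the MacWilliams identities then gives $\tau_q(n)\le n/2$ for $n\ge2$. We know of no sublinear bound in the literature. For $q=2$, the invariant of order $t$ is the weight enumerator of genus $t$, which has been studied mainly for self-dual codes \cite{MMS,Duke,Runge,NRS}. The two doubly-even self-dual codes of length $16$ agree in genus $2$ and differ in genus $3$. The enumerators of the doubly-even self-dual codes of lengths $24$ and $32$ become linearly independent in genus $6$ and $10$, respectively \cite{OPY,Nebe}. The $m$-tuple weight enumerators (see \cite{Kaplan}) record only the sizes of supports. They depend only on the matroid of the code, and so cannot determine codes over general fields. The closest question to ours is that of Miezaki, Oura, Sakuma, and Shinohara \cite{MOSS}, who consider a different invariant, the genus-$g$ Tutte polynomial of a matroid. They show that it determines the matroid when $g$ is the number of bases, and that no fixed $g$ suffices.

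In this paper we find the order of growth of $\tau_q(n)$ for every fixed $q$. We prove that
\begin{equation}\label{eq:Main1}
\sqrt{\frac{2n}{pr}}-8<\tau_q(n)\le\sqrt{\frac{2n}{r\log_2p}}+O(n^{1/3}\log n).
\end{equation}
The two leading terms differ by the factor $\sqrt{p/\log_2p}$, which is $\sqrt2$ in characteristic two. We do not determine the exact constant. When the field is large compared with the length, the answer is quite different, and we obtain it exactly:
\begin{equation}\label{eq:Main2}
\tau_q(n)=3\qquad\text{for $n\ge78$ and $q>(2n)^{2n}$.}
\end{equation}
In this range, the second-order weight distribution falls short of being a complete invariant by exactly one order.

Our starting point is that two inequivalent codes with the same distribution give a null design of subspaces. Such a design must have large support \cite{Cho,Krotov}, while an equivalence class has at most $|M_n|$ members. Comparisons of this kind go back to Lov\'asz \cite{Lovasz} and M\"uller \cite{Muller} in edge reconstruction (see also \cite{ACKR}). Here the comparison gives only $O(\sqrt{n\log n})$. The main step toward \eqref{eq:Main1} is to show that, at a negligible cost in the order, $|M_n|$ can be replaced by roughly the number of information sets. For \eqref{eq:Main2}, we show that two orders suffice to remove the factor $(q-1)^n$ from $|M_n|$, at the price of a factor depending only on $n$.

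Section~\ref{sec:Theory} relates higher-order weight distributions to null designs. Sections~\ref{sec:Upper} and~\ref{sec:Lower} prove the upper and lower bounds in \eqref{eq:Main1}. Section~\ref{sec:Large} proves \eqref{eq:Main2}, and Section~\ref{sec:Conclusion} states what remains open. Two counting lemmas are proved in the appendices.

Vectors are rows unless stated otherwise, and $\seq{u}*\seq{v}$ is the componentwise product. The indicator function of a set $U$ is $1_U$, and $\supp f$ is the set on which a function $f$ is nonzero. The symmetric group on $n$ letters is $\mathrm{S}_n$, and $\Xi_n$ is a uniformly distributed random element of $M_n$. An \emph{information set} of an $[n,k]$ code is a set of $k$ coordinates onto which the code projects bijectively. For $[n,k]$ codes $U$ and $V$, we put $d(U,V)\eqdef k-\dim(U\cap V)$. The submatrix of $\mat{X}$ with rows in $I$ and columns in $J$ is $\mat{X}_{I,J}$, where a dot stands for all indices. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $q$.

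\section{Higher-Order Weight Distributions}\label{sec:Theory}

Let $\mathcal{S}_t$ be the set of orbits of $\F_q^*$ acting on $\F_q^t$ by scalar multiplication. The orbit of $a\in\F_q^t$ is written $\overline{a}$.

\begin{definition}
The \emph{weight of order $t$} of a tuple $(\seq{u}_1,\ldots,\seq{u}_t)$ of vectors in $\F_q^n$ is
\[
\mathrm{w}_t(\seq{u}_1,\ldots,\seq{u}_t)\eqdef\left(\sum_{i=1}^n1_S(u_{1,i},\ldots,u_{t,i})\right)_{S\in\mathcal{S}_t}.
\]
The \emph{weight distribution of order $t$} of a code $C$ consists of the numbers $A^{(t)}_{\seq{i}}(C)$ of tuples in $C^t$ of weight $\seq{i}$. Its enumerator is
\[
W^{(t)}_C(\seq{x})\eqdef\sum_{\seq{i}}A^{(t)}_{\seq{i}}(C)\prod_{S\in\mathcal{S}_t}x_S^{i_S}.
\]
\end{definition}

Thus $W^{(1)}_C$ is the homogeneous Hamming weight enumerator, and $W^{(2)}_C$ is the polynomial $W_{C,C}$ of \cite{Yang}. Two tuples have the same weight if and only if they lie in the same orbit of $M_n$.

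We shall use three simple facts. First, $W^{(t)}_C$ determines $\dim C$, and it determines all lower orders, as one sees from the tuples whose last vectors are zero. Second, $W^{(t)}_{C\times D}=W^{(t)}_CW^{(t)}_D$. Third, $\tau_q(n)$ is nondecreasing in $n$, because appending a zero coordinate preserves both inequivalence and equality of enumerators.

\begin{definition}
Let $t\ge0$. A real function $f$ on the set of $[n,k]$ codes is a \emph{null $t$-design} if
\begin{equation}\label{eq:Null}
\sum_Uf(U)\,1_U(\seq{u}_1)\cdots1_U(\seq{u}_t)=0\qquad\forall\,\seq{u}_1,\ldots,\seq{u}_t\in\F_q^n.
\end{equation}
\end{definition}

A null $t$-design is also a null $j$-design for $0\le j\le t$, since some of the vectors may be zero. The next three lemmas show how null designs arise, how they can be cut down, and how small they can be.

\begin{lemma}\label{le:Null}
Let $C_1,\ldots,C_L$ be pairwise inequivalent $[n,k]$ codes, and suppose that $\sum_ja_jW^{(t)}_{C_j}=0$ for some real numbers $a_j$. Then
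\[
f(U)\eqdef\sum_{j=1}^La_jP\{\Xi_n(C_j)=U\}
\]
is a null $t$-design. Its support is the union of the equivalence classes of those $C_j$ with $a_j\ne0$.
\end{lemma}

\begin{IEEEproof}
Let $\seq{i}=\mathrm{w}_t(\seq{u}_1,\ldots,\seq{u}_t)$. Applying $\Xi_n^{-1}$ to this tuple gives a uniformly distributed tuple of weight $\seq{i}$. Hence, as in \cite{Yang} for $t=2$,
\[
P\{\seq{u}_1,\ldots,\seq{u}_t\in\Xi_n(C_j)\}=\frac{A^{(t)}_{\seq{i}}(C_j)}{A^{(t)}_{\seq{i}}(\F_q^n)}.
\]
Multiplying by $a_j$ and summing gives \eqref{eq:Null}. The last assertion holds because the classes are disjoint.
\end{IEEEproof}

\begin{definition}
A \emph{test} is a condition on a code $U$ of the form $\seq{v}\in U$ or $\seq{v}\in U^\perp$, where $\seq{v}\in\F_q^n$ is fixed. To \emph{restrict} $f$ by a test is to replace $f(U)$ by zero for every $U$ that fails the test.
\end{definition}

\begin{lemma}\label{le:Restrict}
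For $t\ge1$, the restriction of a null $t$-design by a test is a null $(t-1)$-design.
\end{lemma}

\begin{IEEEproof}
For the test $\seq{v}\in U$, put $\seq{u}_t=\seq{v}$ in \eqref{eq:Null}. For the test $\seq{v}\in U^\perp$, let $\chi$ be a nontrivial additive character of $\F_q$. The identity
\[
1_{U^\perp}(\seq{v})=q^{-k}\sum_{\seq{u}\in\F_q^n}\chi(\seq{u}\cdot\seq{v})\,1_U(\seq{u})
\]
expresses this restriction as a linear combination of restrictions of the first kind.
\end{IEEEproof}

\begin{lemma}\label{le:Support}
Every nonzero null $t$-design $f$ satisfies
\[
|\supp f|>\prod_{i=1}^t(q^i-1)\ge\frac14q^{t(t+1)/2}.
\]
\end{lemma}

\begin{IEEEproof}
Choose $U_0$ with $|f(U_0)|$ maximal. For $0\le j\le t$, summing the null $j$-design identity over all $j$-tuples from $U_0$ gives $\sum_Uf(U)|U\cap U_0|^j=0$. Therefore
\[
\sum_Uf(U)\,g\big(q^{-d(U,U_0)}\big)=0
\]
for every polynomial $g$ of degree at most $t$. Take $g(z)=\prod_{i=1}^t(q^iz-1)$. Then $g(q^{-d})=0$ for $1\le d\le t$, and $|g(q^{-d})|\le1$ for $d>t$. It follows that
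\[
g(1)\,|f(U_0)|\le(|\supp f|-1)\,|f(U_0)|.
\]
This proves the first inequality. The second follows from $\prod_{i\ge1}(1-2^{-i})>1/4$.
\end{IEEEproof}

\begin{remark}
For functions with values in $\{0,\pm1\}$, Krotov \cite{Krotov} proved the sharp bound $\prod_{i=0}^t(1+q^i)$; see also \cite{Cho}. We have included a proof of the weaker Lemma~\ref{le:Support} because we need arbitrary real values. Since $|M_n|\le(nq)^n$, Lemmas~\ref{le:Null} and~\ref{le:Support} already give $\tau_q(n)=O(\sqrt{n\log n})$.
\end{remark}

\section{An Upper Bound over a Fixed Field}\label{sec:Upper}

To remove the logarithm, we shall cut down the null design before applying Lemma~\ref{le:Support}. Each test costs one order, so a test is worth using only if very few codes pass it. We must therefore understand the families for which no such test exists.

\begin{definition}
Let $\rho$ be a positive integer. A nonempty family $\fam$ of $[n,k]$ codes is \emph{$\rho$-stable} if every test passed by some member of $\fam$ is passed by at least $q^{-\rho}|\fam|$ members.
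\end{definition}

The next proposition bounds the size of a stable family. Its proof ends by guessing an information set, which turns equivalence of codes into equivalence of matrices. That device comes from Babai's algorithm for code equivalence \cite{BCGQ}.

\begin{proposition}\label{pr:Stable}
Let $0<k<n$, and let $\fam$ be a $\rho$-stable family of $[n,k]$ codes that meets at most $L$ equivalence classes. Then
\begin{equation}\label{eq:Stable}
|\fam|\le L\binom nk(nq)^{20\rho+10\mu},\qquad\text{where }\mu\eqdef\left\lceil\sqrt{6\rho n\ln q}\,\right\rceil.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Count the pairs $(\seq{v},U)$ with $\seq{v}\in U\in\fam$, and then those with $\seq{v}\in U^\perp$. Stability gives
\begin{equation}\label{eq:Union}
\bigg|\bigcup_{U\in\fam}U\bigg|\le q^{k+\rho},\qquad\bigg|\bigcup_{U\in\fam}U^\perp\bigg|\le q^{n-k+\rho}.
\end{equation}

We first find a large subfamily whose members are close to one another and share an information set. Fix $U_0\in\fam$. Stability, applied to each vector of $U_0$, shows that
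\[
\sum_{U\in\fam}|U\cap U_0|\ge q^{k-\rho}|\fam|.
\]
The codes with $d(U,U_0)>\rho$ contribute at most half of the right-hand side, and each of the other codes contributes at most $q^k$. Hence the family $\fam_1\eqdef\{U\in\fam:d(U,U_0)\le\rho\}$ satisfies
\[
|\fam_1|\ge\tfrac12q^{-\rho}|\fam|\ge q^{-2\rho}|\fam|.
\]
Let $I_0$ be an information set of $U_0$. For $U\in\fam_1$, the projection onto $I_0$ is injective on $U\cap U_0$, so it has rank at least $k-\rho$ on $U$. Thus $U$ has an information set obtained from $I_0$ by exchanging at most $\rho$ elements. The number of such sets is at most $(k+1)^\rho(n-k+1)^\rho\le n^{2\rho}$. Some subfamily $\fam_2\subseteq\fam_1$ with
\begin{equation}\label{eq:F2}
|\fam_2|\ge(nq)^{-2\rho}|\fam|
\end{equation}
therefore has a common information set. After renumbering the coordinates, each $U\in\fam_2$ has a unique generator matrix of the form $(\mat{I}_k\mid\mat{A}_U)$.

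Next, fix $U_1\in\fam_2$, and put $\mat{A}\eqdef\mat{A}_{U_1}$ and $\mat{D}_U\eqdef\mat{A}_U-\mat{A}$. The rank of $\mat{D}_U$ is $d(U,U_1)\le2\rho$. Let $R$ be the union of the row spaces of the matrices $\mat{D}_U$ with $U\in\fam_2$, and let $R'$ be the union of their column spaces. If $\seq{z}$ is in the row space of $\mat{D}_U$, then at least $q^{k-2\rho}$ vectors $\seq{a}$ satisfy $\seq{a}\mat{D}_U=\seq{z}$. Each of them gives a vector $(\seq{a},\seq{a}\mat{A}+\seq{z})$ of $U$. Different $\seq{z}$ give disjoint sets of vectors, so \eqref{eq:Union} implies $|R|\le q^{3\rho}$. The dual code $U^\perp$ consists of the vectors $(-\seq{b}\mat{A}^T-\seq{b}\mat{D}_U^T,\seq{b})$, and the same argument gives $|R'|\le q^{3\rho}$.

Finally, choose a representative of each equivalence class met by $\fam$. Let $U\in\fam_2$, and write $U=\xi(C)$, where $C$ is a representative and $\xi\in M_n$. The coordinates that $\xi$ sends to the first $k$ positions form an information set $I$ of $C$. Listing the coordinates in $I$ first gives a generator matrix $(\mat{I}_k\mid\mat{B})$ that depends only on $C$ and $I$. Then $\mat{A}_U=\mat{P}\mat{B}\mat{Q}$ for some monomial matrices $\mat{P}$ and $\mat{Q}$. There are at most $L\binom nk$ possible matrices $\mat{B}$. For each of them, Lemma~\ref{le:Matrices} with $\sigma=3\rho$ allows at most $(nq)^{18\rho+10\mu}$ matrices $\mat{A}_U$. Together with \eqref{eq:F2}, this proves \eqref{eq:Stable}.
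\end{IEEEproof}

We can now prove the upper bound. It applies to any linear relation among enumerators, and not only to the equality of two of them.

\begin{theorem}\label{th:Upper}
Suppose that the enumerators of order $t$ of $L$ pairwise inequivalent $[n,k]$ codes are linearly dependent over $\mathbb{R}$. Then for every positive integer $\rho$,
\begin{equation}\label{eq:Upper}
t\le\left\lceil\frac{n\log_q(nq)}{\rho}\right\rceil+\sqrt{2\log_q\left[4L\binom nk\right]+(40\rho+20\mu)\log_q(nq)}
\end{equation}
where $\mu$ is as in \eqref{eq:Stable}.
\end{theorem}

\begin{IEEEproof}
Necessarily $L\ge2$, so $0<k<n$. Let $s$ be the first term on the right of \eqref{eq:Upper}. We may assume that $t\ge s$. By Lemma~\ref{le:Null}, there is a nonzero null $t$-design whose support meets at most $L$ classes and has at most $L(nq)^n$ members.

As long as the support has more than $L$ members and is not $\rho$-stable, restrict the design by a test passed by a positive fraction, smaller than $q^{-\rho}$, of its support. Since $q^{\rho s}\ge(nq)^n$, this process stops after at most $s$ steps. By Lemma~\ref{le:Restrict}, the result is a nonzero null $(t-s)$-design. Its support either has at most $L$ members or is $\rho$-stable, so in both cases its size is at most the right-hand side of \eqref{eq:Stable}. Lemma~\ref{le:Support} now gives
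\[
\frac14q^{(t-s)^2/2}\le L\binom nk(nq)^{20\rho+10\mu}
\]
which is \eqref{eq:Upper}.
\end{IEEEproof}

\begin{corollary}\label{co:Upper}
For fixed $q$, we have $\tau_q(n)\le\sqrt{2n/\log_2q}+O(n^{1/3}\log n)$.
\end{corollary}

\begin{IEEEproof}
If $\tau_q(n)>1$, two inequivalent codes agree at order $t=\tau_q(n)-1$, and they have the same dimension. Apply Theorem~\ref{th:Upper} with $L=2$ and $\rho=\lceil n^{2/3}\rceil$, so that $\mu=O(n^{5/6})$. The first term of \eqref{eq:Upper} is $O(n^{1/3}\log n)$. The quantity under the square root is at most $2n/\log_2q+O(n^{5/6}\log n)$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:Upper} also applies to code ensembles. Fix $q$ and $\varepsilon>0$, and consider two ensembles of $[n,k]$ codes, each supported on $2^{o(n)}$ equivalence classes. Suppose that their average weight distributions agree at some order $t\ge(1+\varepsilon)\sqrt{2n/\log_2q}$. Then, for large $n$, they give the same probability to every equivalence class.
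\end{remark}

\section{Inequivalent Codes with Equal Distributions of High Order}\label{sec:Lower}

We now show that an order proportional to $\sqrt n$ is necessary. It is convenient to describe a code by its coordinate functions. Let $V$ be the space of linear forms on the message space $\F_q^k$. A list of $n$ nonzero forms spanning $V$ defines an $[n,k]$ code. It also defines a multiset of projective points $\pt{\lambda}$, one for each form $\lambda$ in the list. An equivalence of codes induces an automorphism of the message space. Hence, if two lists define equivalent codes, some linear automorphism of $V$ carries the first multiset to the second.

Our codes are indexed by square matrices. Cyclic shifts inside small blocks of coordinates change the matrix but preserve its trace, and a short tuple of codewords cannot detect the trace. Hiding a global invariant behind local symmetries is the idea of the construction of Cai, F\"urer, and Immerman \cite{CFI}. The use of trace-zero matrices to imitate another matrix on every proper subspace is familiar from the theory of reflexive operator spaces \cite{Azoff}.

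Let $t\ge1$ and $m=t+1$. Let $\seq{e}_1,\ldots,\seq{e}_m$ be the standard basis of $\F_q^m$, and put $\mat{E}_{ij}\eqdef\seq{e}_i^T\seq{e}_j$. With $\beta$ running over a basis of $\F_q$ over $\F_p$, consider the pairs of vectors
\[
\begin{array}{ll}
(\beta\seq{e}_i,\ \seq{e}_j),&1\le i<j\le m,\\[2pt]
(\beta\seq{e}_j,\ \seq{e}_1),&2\le j\le m,\\[2pt]
(\beta(\seq{e}_1+\seq{e}_j),\ \seq{e}_1-\seq{e}_j),\quad&2\le j\le m.
\end{array}
\]
We number them as $(\seq{h}_b,\seq{g}_b)$ for $1\le b\le N$, where $N=rt(t+5)/2$. Let $\Lambda$ be the $\F_p$-span of the matrices $\seq{h}_b^T\seq{g}_b$.

\begin{lemma}\label{le:Trace}
Every matrix in $\Lambda$ has trace zero, and $\Lambda$ contains every upper triangular matrix of trace zero.
\end{lemma}

\begin{IEEEproof}
The space $\Lambda$ is the $\F_q$-span of the matrices $\mat{E}_{ij}$ with $i<j$, together with $\mat{E}_{j1}$ and $\mat{E}_{11}-\mat{E}_{1j}+\mat{E}_{j1}-\mat{E}_{jj}$ for $j\ge2$. All of these have trace zero, and their span contains each $\mat{E}_{11}-\mat{E}_{jj}$.
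\end{IEEEproof}

\begin{definition}
A message consists of a column vector $\seq{y}\in\F_q^m$ and symbols $v_1,\ldots,v_N\in\F_q$. For an $m\times m$ matrix $\mat{M}$, put
\[
\seq{z}\eqdef\mat{M}\seq{y}-\sum_{b=1}^Nv_b\seq{h}_b^T,\qquad(\lambda_1,\ldots,\lambda_{2m})\eqdef(y_1,\ldots,y_m,z_1,\ldots,z_m).
\]
The code $C_{\mat{M}}$ is defined by the following forms:
\begin{enumerate}
\item the \emph{block forms} $v_b+s\,\seq{g}_b\seq{y}$, once for each $b$ and each $s\in\F_p$;
\item the \emph{marker forms}, namely, $\lambda_1$ four times, each $\lambda_i$ with $i\ge2$ three times, and each $\lambda_i+\lambda_{i+1}$ with $i<2m$ twice.
\end{enumerate}
\end{definition}

These forms span $V$, since they include every $y_i$ and every $v_b$. Their number is $pN+10m-1$.

\begin{theorem}\label{th:Lower}
The codes $C_{\mat{0}}$ and $C_{\mat{E}_{11}}$, of length
\begin{equation}\label{eq:Length}
\frac{pr}{2}\,t(t+5)+10t+9,
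\end{equation}
are inequivalent and have the same weight distribution of order $t$.
\end{theorem}

\begin{IEEEproof}
We first compare the distributions. Fix the $\seq{y}$-parts $\seq{y}^{(1)},\ldots,\seq{y}^{(t)}$ of $t$ messages. Since $t<m$, there is a nonzero row vector $\seq{g}$ with $\seq{g}\seq{y}^{(j)}=0$ for all $j$. Scale it so that its first nonzero entry, in position $i$ say, is $1$. Then $\seq{e}_i^T\seq{g}$ is upper triangular with trace $1$. By Lemma~\ref{le:Trace},
\[
\mat{E}_{11}-\seq{e}_i^T\seq{g}=\sum_ba_b\seq{h}_b^T\seq{g}_b
\]
for some $a_b\in\F_p$. In each of the $t$ messages, replace $v_b$ by $v_b'\eqdef v_b+a_b\seq{g}_b\seq{y}$. This is a bijection on the tuples of messages with the given $\seq{y}$-parts. For each of these messages, $\seq{g}\seq{y}=0$ implies
\[
\mat{E}_{11}\seq{y}-\sum_bv_b'\seq{h}_b^T=-\sum_bv_b\seq{h}_b^T.
\]
So the new message, encoded in $C_{\mat{E}_{11}}$, has the same marker coordinates as the old message encoded in $C_{\mat{0}}$. Its block coordinates are
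\[
v_b'+s\,\seq{g}_b\seq{y}=v_b+(s+a_b)\seq{g}_b\seq{y}.
\]
Thus all $t$ codewords undergo the same permutation of coordinates, and the weight of the tuple is unchanged. Summing over the $\seq{y}$-parts proves that the distributions agree.

Now suppose that $C_{\mat{M}}$ and $C_{\mat{M}'}$ are equivalent. We shall show that $\mat{M}-\mat{M}'\in\Lambda$. By Lemma~\ref{le:Trace}, this will finish the proof. Let $\varphi$ be an automorphism of $V$ carrying the first multiset of points to the second, and use primes for the forms of $C_{\mat{M}'}$.

The vectors $\seq{h}_b$ span $\F_q^m$, so $\lambda_1,\ldots,\lambda_{2m}$ are linearly independent. The list of pairs shows that each $z_i$ and each $z_i+z_{i+1}$ involves at least two of the symbols $v_b$. A marker form therefore involves none of these symbols or at least two, while a block form involves exactly one. Distinct block forms are not proportional, because $\seq{g}_b\ne\seq{0}$. Hence the points have exactly the multiplicities $1,4,3,2$ given in the definition.

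It follows that $\varphi$ sends $\pt{\lambda_1}$ to $\pt{\lambda_1'}$, and sends the other points $\pt{\lambda_i}$ to the other points $\pt{\lambda_i'}$ in some order. The line through $\pt{\lambda_i}$ and $\pt{\lambda_j}$ contains a point of multiplicity two if and only if $|i-j|=1$. By induction on $i$, the form $\varphi(\lambda_i)$ is a multiple of $\lambda_i'$. The points of multiplicity two force all the multipliers to be equal. After rescaling $\varphi$, we therefore have $\varphi(y_i)=y_i$ and $\varphi(z_i)=z_i'$ for all $i$.

Since $\pt{v_b}$ has multiplicity one,
\[
\varphi(v_b)=c_b\big(v_{\pi(b)}+s_b\,\seq{g}_{\pi(b)}\seq{y}\big)
\]
for some $c_b\in\F_q^*$, some $s_b\in\F_p$, and some index $\pi(b)$. The map $\pi$ is a permutation, because $\varphi$ is invertible modulo the span of the $y_i$. The equations $\varphi(z_i)=z_i'$ now read
\[
\mat{M}\seq{y}-\sum_bc_b\big(v_{\pi(b)}+s_b\,\seq{g}_{\pi(b)}\seq{y}\big)\seq{h}_b^T=\mat{M}'\seq{y}-\sum_bv_b\seq{h}_b^T.
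\]
Comparing the coefficients of $v_{\pi(b)}$ gives $c_b\seq{h}_b=\seq{h}_{\pi(b)}$. Comparing those of $\seq{y}$ then gives
\[
\mat{M}-\mat{M}'=\sum_bs_b\seq{h}_{\pi(b)}^T\seq{g}_{\pi(b)}\in\Lambda.
\]
\end{IEEEproof}

\begin{corollary}\label{co:Lower}
For all $q$ and $n$, we have $\tau_q(n)>\sqrt{2n/(pr)}-8$.
\end{corollary}

\begin{IEEEproof}
Put $t=\lfloor\sqrt{2n/(pr)}\rfloor-8$. It suffices to show that $\tau_q(n)\ge t+1$, which is trivial if $t\le0$. For $t\ge1$, the inequality $pr\ge2$ shows that \eqref{eq:Length} is at most $pr(t+8)^2/2\le n$. Now use Theorem~\ref{th:Lower} and the monotonicity of $\tau_q$.
\end{IEEEproof}

Corollaries~\ref{co:Upper} and~\ref{co:Lower} together establish \eqref{eq:Main1}.

\begin{remark}
The bounds \eqref{eq:Main1} also hold for the least genus at which the complete weight enumerator determines every code of length $n$ up to permutation equivalence. For the upper bound, replace $\Xi_n$ by a uniform random permutation in Lemma~\ref{le:Null}. For the lower bound, note that the bijection in the proof of Theorem~\ref{th:Lower} only permutes coordinates.
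\end{remark}

\section{The Exact Order over Large Fields}\label{sec:Large}

When $q$ is much larger than $n$, most of the size of $M_n$ comes from its diagonal subgroup. Two tests, one on the code and one on its dual, remove this freedom almost entirely. Our choice of tests was suggested by the finiteness of the set of critical points of a generic product of powers of linear forms \cite{OT}. The proof uses only an elementary count.

\begin{theorem}\label{th:Large}
If $q>n$, $t\ge3$, and
\begin{equation}\label{eq:Large}
\prod_{i=1}^{t-2}(q^i-1)\ge(2n)^{2n},
\end{equation}
then $\tau_q(n)\le t$. In particular, $\tau_q(n)\le3$ whenever $q>(2n)^{2n}$.
\end{theorem}

\begin{IEEEproof}
Suppose that $C$ and $C'$ are inequivalent $[n,k]$ codes with $W^{(t)}_C=W^{(t)}_{C'}$. Then $0<k<n$. The hypotheses remain true when $n$ decreases, so we may take a pair of the least possible length.

The two codes have the same average weight, and hence the same number of zero coordinates. They also have the same number of words of weight one. If either number were positive, we could remove a direct factor $\{0\}$ or $\F_q$ from both codes and cancel its enumerator, obtaining a shorter pair. Thus both numbers are zero. After permuting coordinates, $C$ has a generator matrix $(\mat{I}_k\mid\mat{A})$ in which $\mat{A}$ has no zero row and no zero column.

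Consider the bipartite graph on the rows and columns of $\mat{A}$ whose edges are the nonzero entries. Let $c$ be its number of connected components. A diagonal map preserves $C$ if and only if its entries are constant on each component. The stabilizer of $C$ in the diagonal group therefore has order $(q-1)^c$. By exchanging the roles of the two codes if necessary, we may assume that the stabilizer of $C'$ is at least as large.

By Lemma~\ref{le:Null}, there is a null $t$-design whose support $\fam$ is the union of the classes of $C$ and $C'$. Let $\seq{1}$ be the all-one vector, and put
\[
\fam_{\seq{z}}\eqdef\{U\in\fam:\seq{1}\in U,\ \seq{z}\in U^\perp\}.
\]
The family $\fam$ consists of at most $2\cdot n!$ orbits of the diagonal group. In the orbit of a code $D$, the members containing $\seq{1}$ are the codes $\seq{u}^{-1}*D$, where $\seq{u}\in D$ has no zero entry and $\seq{u}^{-1}$ is its componentwise inverse. Each such member arises from at least $(q-1)^c$ vectors $\seq{u}$, and its dual has $q^{n-k}$ elements. Hence
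\[
\sum_{\seq{z}\in\F_q^n}|\fam_{\seq{z}}|\le2\cdot n!\,\frac{q^k}{(q-1)^c}\,q^{n-k}\le2\cdot n!\,2^cq^{n-c}.
\]

Let $Z$ be the set of vectors with no zero entry that can be written as $\seq{u}*\seq{v}$ with $\seq{u}\in C$ and $\seq{v}\in C^\perp$. For each $\seq{z}=\seq{u}*\seq{v}$ in $Z$, the family $\fam_{\seq{z}}$ contains $\seq{u}^{-1}*C$ and so is nonempty. Lemma~\ref{le:Products} gives $|Z|\ge(q/(2n))^{n-c}$. Consequently some $\seq{z}\in Z$ satisfies
\[
1\le|\fam_{\seq{z}}|\le2\cdot n!\,2^c(2n)^{n-c}\le(2n)^{2n}.
\]
By Lemma~\ref{le:Restrict}, $\fam_{\seq{z}}$ is the support of a null $(t-2)$-design. This contradicts Lemma~\ref{le:Support} and \eqref{eq:Large}.
\end{IEEEproof}

It remains to show that the second order does not suffice. Theorem~\ref{th:Lower} cannot do this for large fields, because its length grows with $q$. We use instead an identity special to $t=2$. It reflects the known fact that the lines through the origin of $\F_q^2$ define an amorphic association scheme (see \cite{vDM}).

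For $a\in\F_q^2$, define the polynomials
\[
X(a)\eqdef x_{\overline{a}},\qquad Y(a)\eqdef\sum_{b\in\F_q^2}X(b)X(a-b).
\]
Let $\phi_1,\ldots,\phi_5$ be the five functions $1_{\{0\}},\,1,\,X,\,X^2,\,Y$ on $\F_q^2$. They correspond to five ways of treating a coordinate: shortening it, puncturing it, keeping it, repeating it, and splitting it into two summands.

\begin{lemma}\label{le:Five}
For all $a_1,\ldots,a_5\in\F_q^2$, we have $\det\big(\phi_i(a_j)\big)_{i,j=1}^5=0$.
\end{lemma}

\begin{IEEEproof}
Write $x_0=X(0)$. Let $P_1=\sum_Sx_S$ and $P_2=\sum_Sx_S^2$, where $S$ runs over the nonzero orbits. Suppose that $a$ lies in a nonzero orbit $S$. The multiples $b$ of $a$ contribute $2x_0x_S+(q-2)x_S^2$ to $Y(a)$. For each ordered pair $(T,T')$ of distinct nonzero orbits other than $S$, there is exactly one $b\in T$ with $a-b\in T'$, and these account for all the remaining $b$. Hence
\begin{align*}
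Y(a)&=2x_0x_S+(q-2)x_S^2+(P_1-x_S)^2-(P_2-x_S^2)\\
&=qX(a)^2+2(x_0-P_1)X(a)+P_1^2-P_2.
\end{align*}
Any discrepancy at $a=0$ is absorbed by a multiple of $\phi_1$. So $\phi_5$ is a linear combination of $\phi_1,\ldots,\phi_4$ with polynomial coefficients that do not depend on $a$.
\end{IEEEproof}

We attach these five operations to a configuration that is invariant under even permutations but not under odd ones. The method is similar in spirit to Tutte's use of rotors to construct graphs with equal polynomials \cite{Tutte}.

\begin{theorem}\label{th:Second}
Over every finite field, there are two inequivalent codes of length $78$ with the same second-order weight distribution.
\end{theorem}

\begin{IEEEproof}
If $q\le8$, then $pr\le7$. Theorem~\ref{th:Lower} with $t=2$ gives such a pair of length $7pr+29\le78$, and we append zero coordinates.

Let $q\ge9$, let $\alpha$ be a primitive element of $\F_q$, and put $(\gamma_1,\ldots,\gamma_5)\eqdef(0,1,\alpha,\alpha^3,\alpha^4)$. We take the message symbols to be $u_2,u_3,u_4,u_5,v$. For $\pi\in\mathrm{S}_5$, let
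\[
\ell_\pi\eqdef\sum_{i=2}^5\gamma_{\pi(i)}u_i.
\]
For each sign $\epsilon\in\{+,-\}$, define $C_\epsilon$ by the $60$ forms $\ell_\pi$ with $\sgn\pi=\epsilon$, together with the following $18$ forms:
\[
\begin{array}{c|ccccccc}
\text{form}&u_2&u_3&u_4&u_5&u_2+u_3+u_4+u_5&v&u_5-v\\\hline
\text{multiplicity}&2&3&4&2&5&1&1
\end{array}
\]
Both are $[78,5]$ codes.

To compare their enumerators, define for $\seq{a}=(a_1,\ldots,a_5)\in(\F_q^2)^5$
\[
K_\epsilon(\seq{a})\eqdef X(a_1+\cdots+a_5)^5\prod_{i=1}^5X(a_i)^2\prod_{\sgn\pi=\epsilon}X\bigg(\sum_{i=1}^5\gamma_{\pi(i)}a_i\bigg).
\]
Regard $a_2,\ldots,a_5$ as the values of $u_2,\ldots,u_5$ on a pair of messages. The factor $\phi_1(a_1)$ forces $a_1=0$, and $\phi_5(a_5)$ performs the summation over the values of $v$. Therefore
\[
x_0^2\,W^{(2)}_{C_\epsilon}=\sum_{\seq{a}}K_\epsilon(\seq{a})\prod_{i=1}^5\phi_i(a_i).
\]
An even permutation of the arguments fixes $K_+$ and $K_-$, and an odd one exchanges them. Thus $K_+-K_-$ is alternating. Averaging over $\mathrm{S}_5$ and using Lemma~\ref{le:Five}, we obtain
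\[
x_0^2\big(W^{(2)}_{C_+}-W^{(2)}_{C_-}\big)=\frac1{120}\sum_{\seq{a}}\big(K_+(\seq{a})-K_-(\seq{a})\big)\det\big(\phi_i(a_j)\big)=0.
\]

To prove inequivalence, we first check that the $120$ points $\pt{\ell_\pi}$ are distinct. Suppose that $\ell_\pi=\alpha^s\ell_{\pi'}$. Each form has at least three nonzero coefficients, so $s$ is a difference of two elements of $\{0,1,3,4\}$ modulo $q-1$ in at least three ways. Over the integers, each of $\pm1,\pm3$ occurs twice as a difference, and each of $\pm2,\pm4$ occurs once. Since $q-1\ge8$, the only possible coincidence modulo $q-1$ is $4\equiv-4$. Hence $s\equiv0$, and then $\pi=\pi'$. Moreover, the four coefficients of $\ell_\pi$ are distinct, so $\ell_\pi$ is not proportional to any form in the table.

Suppose now that an automorphism of $V$ carries the points of $C_+$ to those of $C_-$. It preserves the span $H$ of the points of multiplicity at least two, which is the span of $u_2,\ldots,u_5$. It therefore preserves the pair $\pt{v},\pt{u_5-v}$ of points outside $H$, and fixes the point $\pt{u_5}$ at which their line meets $H$. By the multiplicities, it then fixes $\pt{u_2}$, $\pt{u_3}$, $\pt{u_4}$, and $\pt{u_2+u_3+u_4+u_5}$. So it acts on $H$ as a scalar and fixes every $\pt{\ell_\pi}$. This is impossible, since for even $\pi$ the point $\pt{\ell_\pi}$ does not occur in $C_-$.
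\end{IEEEproof}

Theorems~\ref{th:Large} and~\ref{th:Second}, with the monotonicity of $\tau_q$, give \eqref{eq:Main2}.

\begin{corollary}
If $n\ge78$, then $\tau_q(n)\ge3$ for every $q$, and $\tau_q(n)=3$ for every $q>(2n)^{2n}$.
\end{corollary}

\section{Conclusion}\label{sec:Conclusion}

Over a fixed finite field, the order of weight distribution needed to determine all linear codes of length $n$ grows like $\sqrt n$. For a fixed length $n\ge78$, it equals three over all sufficiently large fields. The leading constant in \eqref{eq:Main1} remains open. In particular, we do not know whether $\tau_2(n)/\sqrt n$ converges, or whether the factor $p$ in the lower bound reflects the true dependence on the characteristic. We have not tried to optimize the length $78$ or the threshold $(2n)^{2n}$.

\appendices
\section{A Lemma for the Proof of Proposition~\ref{pr:Stable}}

\begin{lemma}\label{le:Matrices}
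Let $0<k<n$, and let $\mat{A}$ and $\mat{B}$ be $k\times(n-k)$ matrices over $\F_q$. Let $\sigma$ be a positive integer, and let $R\subseteq\F_q^{n-k}$ and $R'\subseteq\F_q^k$ be sets of size at most $q^\sigma$. Let $\mathcal{X}$ be the set of matrices $\mat{X}=\mat{P}\mat{B}\mat{Q}$, with $\mat{P}$ and $\mat{Q}$ monomial, such that the row space of $\mat{X}-\mat{A}$ lies in $R$ and its column space lies in $R'$. Then
\[
|\mathcal{X}|\le(nq)^{6\sigma+10\mu},\qquad\text{where }\mu\eqdef\left\lceil\sqrt{2\sigma n\ln q}\,\right\rceil.
\]
\end{lemma}

\begin{IEEEproof}
For fixed sets $I$ and $J$, the submatrix $\mat{X}_{I,J}$ depends only on the rows of $\mat{P}$ indexed by $I$ and the columns of $\mat{Q}$ indexed by $J$. Hence
\begin{equation}\label{eq:Submatrix}
|\{\mat{X}_{I,J}:\mat{X}\in\mathcal{X}\}|\le(nq)^{|I|+|J|}.
\end{equation}

Choose $\mu$ column indices independently and uniformly at random. A given vector of weight at least $\mu$ vanishes at all of them with probability at most
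\[
(1-\mu/n)^\mu<e^{-\mu^2/n}\le q^{-2\sigma}.
\]
The difference set $R-R$ has at most $q^{2\sigma}$ elements. So there is a set $J_0$ of at most $\mu$ columns such that every vector of $R-R$ vanishing on $J_0$ has weight less than $\mu$.

Fix a set $I$ of at most $\sigma$ rows. We claim that
\begin{equation}\label{eq:Rows}
|\{\mat{X}_{I,\cdot}:\mat{X}\in\mathcal{X}\}|\le(nq)^{2\sigma+5\mu}.
\end{equation}
Suppose that $\mat{X},\mat{X}'\in\mathcal{X}$ agree on $I\times J_0$. For each vector $\seq{a}$ supported on $I$, the vector
\[
\seq{a}(\mat{X}-\mat{X}')=\seq{a}(\mat{X}-\mat{A})-\seq{a}(\mat{X}'-\mat{A})
\]
belongs to $R-R$ and vanishes on $J_0$. Thus every vector in the row space of $(\mat{X}-\mat{X}')_{I,\cdot}$ has weight less than $\mu$. If $K$ is the set of nonzero columns of this submatrix, the average weight in its row space is $(1-1/q)|K|$. Hence $|K|<2\mu$.

Now choose one representative $\mat{X}'\in\mathcal{X}$ for each value that occurs on $I\times J_0$. Then $\mat{X}_{I,\cdot}$ is determined by $\mat{X}_{I,J_0}$, the set $K$, and $\mat{X}_{I,K}$. There are at most $(n-k+1)^{2\mu}\le n^{2\mu}$ choices for $K$. By \eqref{eq:Submatrix}, the number of possibilities is at most
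\[
(nq)^{\sigma+\mu}\,n^{2\mu}\,(nq)^{\sigma+2\mu}
\]
which proves \eqref{eq:Rows}. By symmetry, the same bound holds for the number of values of $\mat{X}_{\cdot,J}$ when $J$ is a fixed set of at most $\sigma$ columns.

Finally, $\mat{D}\eqdef\mat{X}-\mat{A}$ has rank at most $\sigma$, because its row space lies in $R$. If $\mat{D}_{I,J}$ is a nonsingular submatrix of the largest possible size, then
\[
\mat{D}=\mat{D}_{\cdot,J}\,(\mat{D}_{I,J})^{-1}\,\mat{D}_{I,\cdot}
\]
where empty sets $I$ and $J$ correspond to $\mat{D}=\mat{0}$. So $\mat{X}$ is determined by $I$, $J$, $\mat{X}_{I,\cdot}$, and $\mat{X}_{\cdot,J}$. There are at most $n^{2\sigma}$ pairs $(I,J)$, and therefore
\[
|\mathcal{X}|\le n^{2\sigma}(nq)^{4\sigma+10\mu}\le(nq)^{6\sigma+10\mu}.
\]
\end{IEEEproof}

\section{Componentwise Products of a Code and Its Dual}

The following count uses leading monomials, in the manner of the footprint bound \cite{GH}.

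\begin{lemma}\label{le:Products}
Let $q>n>k>0$, and let $C$ be generated by $(\mat{I}_k\mid\mat{A})$, where $\mat{A}$ has no zero row and no zero column. Let $c$ be the number of connected components of the bipartite graph of the nonzero entries of $\mat{A}$. Then the set
\[
Z\eqdef\{\seq{u}*\seq{v}:\seq{u}\in C,\ \seq{v}\in C^\perp\}\cap(\F_q^*)^n
\]
has at least $(q/(2n))^{n-c}$ elements.
\end{lemma}

\begin{IEEEproof}
Index the rows of $\mat{A}$ by $1,\ldots,k$ and its columns by $k+1,\ldots,n$. Parametrize $\seq{u}$ by its first entries $a_1,\ldots,a_k$, and $\seq{v}$ by its last entries $a_{k+1},\ldots,a_n$. The entries of $\seq{z}=\seq{u}*\seq{v}$ are then the nonzero polynomials
\[
z_i=-a_i\sum_{j>k}A_{ij}a_j\quad(i\le k),\qquad z_j=a_j\sum_{i\le k}A_{ij}a_i\quad(j>k).
\]

Choose a root in each component of the graph, and order the vertices so that every nonroot has an earlier neighbor. Use the lexicographic monomial order in which earlier variables are larger. The leading monomial of $z_i$ is $a_ia_{\nu(i)}$, where $\nu(i)$ is the earliest neighbor of $i$. For a nonroot $i$, the vertex $\nu(i)$ precedes $i$. The exponent vectors of these $n-c$ monomials therefore form a triangular system, and they are linearly independent over $\mathbb{Q}$.

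Let $E\eqdef\lfloor(q-1)/n\rfloor\ge1$. Consider the $E^{n-c}$ products $\prod_{i=1}^nz_i^{e_i}$ with $e_i=1$ for roots and $1\le e_i\le E$ for nonroots. Their leading monomials are distinct, so they are linearly independent polynomials. Each has degree at most $nE<q$ in every variable, so they are also linearly independent as functions on $\F_q^n$.

On the other hand, each product depends only on $\seq{z}$ and vanishes unless $\seq{z}\in Z$. Such functions form a space of dimension $|Z|$. Hence $|Z|\ge E^{n-c}$. The lemma follows because $2E\ge E+1\ge q/n$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Yang}
S.~Yang, ``Second-order weight distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1007.3108.

\bibitem{MMS}
F.~J. MacWilliams, C.~L. Mallows, and N.~J.~A. Sloane, ``Generalizations of Gleason's theorem on weight enumerators of self-dual codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, pp.~794--805, 1972.

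\bibitem{Duke}
W.~Duke, ``On codes and Siegel modular forms,'' \emph{Int. Math. Res. Notices}, no.~5, pp.~125--136, 1993.

\bibitem{Runge}
B.~Runge, ``Codes and Siegel modular forms,'' \emph{Discrete Math.}, vol.~148, pp.~175--204, 1996.

\bibitem{NRS}
G.~Nebe, E.~M. Rains, and N.~J.~A. Sloane, \emph{Self-Dual Codes and Invariant Theory}. Berlin: Springer, 2006.

\bibitem{OPY}
M.~Oura, C.~Poor, and D.~S. Yuen, ``Toward the Siegel ring in genus four,'' Hokkaido University Preprint Series in Mathematics, no.~809, 2006.

\bibitem{Nebe}
G.~Nebe, ``Kneser-Hecke-operators in coding theory,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~76, 2006; arXiv:math/0509474.

\bibitem{Kaplan}
N.~Kaplan, ``MacWilliams identities for $m$-tuple weight enumerators,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014; arXiv:1205.1277.

\bibitem{MOSS}
T.~Miezaki, M.~Oura, T.~Sakuma, and H.~Shinohara, ``The Tutte polynomials of genus $g$,'' arXiv:2402.06845, 2024.

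\bibitem{Cho}
S.~Cho, ``On the support size of null designs of finite ranked posets,'' \emph{Combinatorica}, vol.~19, pp.~589--595, 1999.

\bibitem{Krotov}
D.~S. Krotov, ``The minimum volume of subspace trades,'' \emph{Discrete Math.}, vol.~340, 2017; arXiv:1512.02592.

\bibitem{Lovasz}
L.~Lov\'asz, ``A note on the line reconstruction problem,'' \emph{J. Combin. Theory Ser. B}, vol.~13, pp.~309--310, 1972.

\bibitem{Muller}
V.~M\"uller, ``The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges,'' \emph{J. Combin. Theory Ser. B}, vol.~22, pp.~281--283, 1977.

\bibitem{ACKR}
N.~Alon, Y.~Caro, I.~Krasikov, and Y.~Roditty, ``Combinatorial reconstruction problems,'' \emph{J. Combin. Theory Ser. B}, vol.~47, pp.~153--161, 1989.

\bibitem{BCGQ}
L.~Babai, P.~Codenotti, J.~A. Grochow, and Y.~Qiao, ``Code equivalence and group isomorphism,'' in \emph{Proc. 22nd ACM-SIAM Symp. Discrete Algorithms}, 2011, pp.~1395--1408.

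\bibitem{CFI}
J.-Y. Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, pp.~389--410, 1992.

\bibitem{Azoff}
E.~A. Azoff, ``On finite rank operators and preannihilators,'' \emph{Mem. Amer. Math. Soc.}, vol.~64, no.~357, 1986.

\bibitem{OT}
P.~Orlik and H.~Terao, ``The number of critical points of a product of powers of linear functions,'' \emph{Invent. Math.}, vol.~120, pp.~1--14, 1995.

\bibitem{vDM}
E.~R. van Dam and M.~Muzychuk, ``Some implications on amorphic association schemes,'' \emph{J. Combin. Theory Ser. A}, vol.~117, pp.~111--127, 2010.

\bibitem{Tutte}
W.~T. Tutte, ``Codichromatic graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~16, pp.~168--174, 1974.

\bibitem{GH}
O.~Geil and T.~H{\o}holdt, ``Footprints or generalized Bezout's theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~635--641, 2000.

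\end{thebibliography}

\end{document}
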